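\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vb}{\mathrm{vb}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}

\title{The Vector Balancing Constant of a Zonotope\\ is at most $2.9\sqrt{d}+4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric convex body $K$, let $\vb(K,K)$ be the least $r$ such that every finite family of vectors in $K$ has a signed sum in $rK$. For zonotopes $K\subseteq\R^d$, Heck, Reis and Rothvoss proved $\vb(K,K)=O(\sqrt d\log\log\log d)$, and Reis recently obtained $O(\sqrt d)$ with an unspecified constant. We show that $\vb(K,K)\le 2.9\sqrt d+4$ for every zonotope, regardless of its number of segments. Hence for $d\ge1600$ three standard deviations suffice for all zonotopes, a conclusion that was only recently reached for the cube. For $n\le d$ vectors we give an explicit bound which equals $(1+o(1))\sqrt{2n\ln(d/n)}$ when $d/n\to\infty$ and $\ln(d/n)=o(n)$. In that range it is asymptotically the best bound valid for all zonotopes. The key tool is a trace inequality showing that a segment can be slowed down at a cost proportional to its Lewis weight. Given the segments, the signs are found deterministically in polynomial time in the real-number model.
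\end{abstract}

\section{Introduction}

A basic task in \emph{discrepancy theory} is to assign signs to the columns of a matrix $A\in[-1,1]^{d\times n}$ so that all row sums are small, that is, to bound
\[
 \min_{x\in\{-1,1\}^n}\|Ax\|_\infty .
\]
Under random signs each row sum has standard deviation at most $\sqrt n$, but the union bound over the rows loses a factor of order $\sqrt{\log d}$. Spencer~\cite{Spe85} proved that for $n=d$ six standard deviations suffice, and that for $n\le d$ the minimum is $O(\sqrt{n\log(2d/n)})$. His argument was made algorithmic by Bansal~\cite{Ban10} and by Lovett and Meka~\cite{LM12}. Algorithms guided by potential functions followed in~\cite{LRR17,BLV22,PV23}.

The problem has a natural geometric form. For symmetric convex bodies $K,Q\subseteq\R^d$, write $\vb_n(K,Q)$ for the least $r\ge0$ such that all $v_1,\dots,v_n\in K$ admit signs $x\in\{-1,1\}^n$ with $\sum_jx_jv_j\in rQ$. The \emph{vector balancing constant} is $\vb(K,Q):=\sup_n\vb_n(K,Q)$. Spencer's Theorem is the case in which both bodies are the cube $B_\infty^d$. Three recent lines of work around this theorem form the background of our paper.

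\paragraph{The Koml\'os and Matrix Spencer Conjectures.}
Guo, Fang and Lu~\cite{GFL26} proved $\vb(B_2^d,B_\infty^d)\le3\sqrt{2\pi}$, which settles the Koml\'os and Beck-Fiala Conjectures. Akbas and Sra~\cite{AS26} proved the Matrix Spencer Conjecture, and Bansal and Kook~\cite{BK26} gave a simpler proof.

\paragraph{The constant in Spencer's Theorem.}
For square matrices, Spencer's calculation gives the constant $5.32$. Pesenti and Vladu~\cite{PV23} lowered the leading constant to $4.1$. Reis and Song~\cite{RS26} recently showed that three standard deviations suffice, and also that one standard deviation fails in arbitrarily large dimensions. All these bounds concern the cube.

\paragraph{The vector balancing constant of zonotopes.}
A \emph{zonotope} is a Minkowski sum of segments $K=\sum_{i=1}^m[-a_i,a_i]\subseteq\R^d$. The number $m$ can be arbitrarily large compared with $d$. Schechtman asked whether $\vb(K,K)=O(\sqrt d)$ holds for all zonotopes. Heck, Reis and Rothvoss~\cite{HRR22} came within a factor of $\log\log\log d$ by bounding the Gaussian measure of sections of $K$. Reis~\cite{Rei26} then answered the question, proving $\vb_n(K,K)\le C\sqrt{n\log(2d/n)}$ for $n\le d$, with signs computable in polynomial time. His constant $C$ is not specified. It passes through Gordon's escape theorem, Carl's inequality, the Bourgain-Milman inequality and rounds of randomized partial coloring.

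A second proof follows from the theorem of Reis and Rothvoss~\cite{RR26} that every zonotope has a $(1\pm\eps)$-approximation with $O(d/\eps^2)$ segments. This reduces the problem to a cube, but the cube has larger dimension and the approximation costs a further factor. The reduction therefore does not preserve the constant in Spencer's Theorem, and it leaves open whether a general zonotope needs many more standard deviations than the cube.

\subsection{Our contributions}

We prove an explicit bound for all zonotopes, with a leading constant below three. In algorithmic statements the zonotope is given by $a_1,\dots,a_m$, and time is measured in the real-number model described in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Every zonotope $K\subseteq\R^d$ satisfies $\vb(K,K)\le2.9\sqrt d+4$. More generally, given $v_1,\dots,v_n\in K$ and $x^0\in[-1,1]^n$, a deterministic polynomial time algorithm finds $x\in\{-1,1\}^n$ with
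\[
 \Big\|\sum_{j=1}^n(x_j-x_j^0)v_j\Big\|_K\le2.9\sqrt d+4 .
\]
\end{theorem}

For $d\ge1600$ the bound is at most $3\sqrt d$. We are not aware of an earlier leading constant as small as $2.9$, even for the cube with $n=d$. The constant cannot be lowered below $\sqrt{\pi/2}>1.25$, see Section~\ref{sec:open}. By approximation, the bound on $\vb(K,K)$ extends to convex bodies that are limits of zonotopes.

With other parameters, the same proof makes the bound of~\cite{Rei26} explicit for fewer than $d$ vectors.

\begin{theorem}\label{thm:few}
Let $1\le n\le d$, and set $L:=\ln(d/n)$ and $T:=2L+3\ln(1+L)+13$. Every zonotope $K\subseteq\R^d$ satisfies $\vb_n(K,K)\le\sqrt{Tn}+T$, and such signs can be computed in deterministic polynomial time. If $L\to\infty$ and $L=o(n)$, then the supremum of $\vb_n(K,K)$ over all zonotopes $K\subseteq\R^d$ is $(1+o(1))\sqrt{2nL}$.
\end{theorem}

We work with all $m$ segments of $K$ and give each of them a weight.

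\begin{definition}
Let $a_1,\dots,a_m$ span $\R^d$. For $c\in\R^m_{>0}$ put $M(c):=\sum_{i=1}^ma_ia_i^\top/c_i$. We call $c$ a vector of \emph{Lewis overestimates} if $a_i^\top M(c)^{-1}a_i\le c_i^2$ for all $i$.
\end{definition}

Such weights exist with total arbitrarily close to $d$. For the cube one can take $c_i=1$.

Our algorithm moves a fractional coloring $x$ in small steps $\delta$. Along the way it maintains a representation $\sum_j(x_j-x_j^0)v_j=\sum_i\theta_ia_i$, whose coefficients move in steps $\eta$. For the cube, one can stop a dangerous coefficient $\theta_i$ by imposing one linear constraint on $\delta$. For a zonotope there may be far more dangerous coefficients than variables. The following theorem overcomes this difficulty.

\begin{theorem}\label{thm:direction}
Let $K=\sum_{i=1}^m[-a_i,a_i]\subseteq\R^d$ be full-dimensional with Lewis overestimates $c$, and let $v_1,\dots,v_k\in K$. Suppose that $\alpha\in(0,1)$, $\omega\in\R^k_{>0}$ and $\varphi\in[0,1]^m$ satisfy
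\begin{equation}\label{eq:budget}
 \alpha+\sum_{i=1}^mc_i\varphi_i\le\sum_{j=1}^k\Big(\alpha-\frac1{4(1-\alpha)\omega_j}\Big).
\end{equation}
Then for all $w\in\R^m_{>0}$ and $g\in\R^k$ one can compute in polynomial time $\delta\in\R^k$ and $\eta\in\R^m$ with $\langle g,\delta\rangle=0$, $\sum_j\omega_j\delta_j^2=1$, $\sum_i\eta_ia_i=\sum_j\delta_jv_j$ and
\[
 \sum_{i=1}^mc_iw_i\eta_i^2\le\sum_{i=1}^mc_iw_i(1-\varphi_i)^2 .
\]
\end{theorem}

Informally, the speed of the $i$th coefficient can be reduced to $1-\varphi_i$ at a price of $c_i\varphi_i$. The number of segments plays no role.

The surrounding walk follows the potential function approach of~\cite{LRR17,BLV22,PV23}, whose barriers are related to those of~\cite{BSS12}. As in those works, one picks a direction of small curvature and then a sign that makes the linear term harmless. Weighting a barrier by Lewis weights, so that the dimension replaces the number of constraints, is an idea of Lee and Sidford~\cite{LS19} from linear programming. We obtain a small constant by fitting both the barrier and the measure of progress to Theorem~\ref{thm:direction}. Each of them is governed by a differential equation or inequality in one variable.

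\section{Preliminaries}\label{sec:prelim}

We write $\|z\|_K:=\inf\{r>0:z\in rK\}$ and $u_+:=\max\{u,0\}$.

\paragraph{Model of computation.}
We count arithmetic operations and comparisons on real numbers. Evaluating one of finitely many fixed functions of one variable also counts as one operation. These functions are square roots, $\exp$, $\ln$, the function $J$ of Section~\ref{sec:progress} and its inverse, and our two barrier profiles with their derivatives. The existence statements do not depend on this convention.

\paragraph{Linear algebra.}
Let $a_1,\dots,a_m$ span $\R^d$, let $u\in\R^m_{>0}$ and put $G:=\sum_ia_ia_i^\top/u_i$. The weighted least squares formula states that for $z\in\R^d$,
\begin{equation}\label{eq:ls}
 \min\Big\{\sum_iu_i\eta_i^2:\sum_i\eta_ia_i=z\Big\}=z^\top G^{-1}z ,
\end{equation}
with minimizer $\eta_i=a_i^\top G^{-1}z/u_i$.

\paragraph{Discrepancy theory.}
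We use the standard reduction to $d$ vectors, see e.g.~\cite{LSV86}.

\begin{lemma}\label{lem:reduce}
Given $v_1,\dots,v_n\in\R^d$ and $x^0\in[-1,1]^n$, one can compute in polynomial time a point $x\in[-1,1]^n$ with $\sum_jx_jv_j=\sum_jx_j^0v_j$ and at most $d$ coordinates in $(-1,1)$.
\end{lemma}
\begin{proof}
While more than $d$ coordinates are fractional, their vectors are linearly dependent. Move along a dependence until one more coordinate reaches $\pm1$.
\end{proof}

\paragraph{Zonotopes.}
Lewis weights go back to~\cite{Lew78}, and overestimates of them are used for example in~\cite{JLS22}. We need a version in which no weight is very small.

\begin{lemma}\label{lem:lewis}
Let $a_1,\dots,a_m$ span $\R^d$ and let $0<\gamma<1$. In time polynomial in $m$ and $1/\gamma$ one can compute Lewis overestimates with $\sum_ic_i\le(1+\gamma/2)d$ and $c_i\ge\gamma/(8m)$ for all $i$.
\end{lemma}

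Appendix~\ref{app:lewis} derives this from the iteration of Cohen and Peng~\cite{CP15}.

\section{Update directions in zonotopes}

This section contains the proof of Theorem~\ref{thm:direction}, whose notation we keep. Set
\[
 G:=\sum_{i=1}^m\frac{a_ia_i^\top}{c_iw_i},\qquad Z:=\sum_{j=1}^k\frac1{\omega_j},
\]
and let $V\in\R^{d\times k}$ have columns $v_j/\sqrt{\omega_j}$. By~\eqref{eq:ls}, we are looking for a direction in which the quadratic form $V^\top G^{-1}V$ is small.

\subsection{A trace inequality}

We truncate the numbers $w_i$ at a level $\tau$. The assumption $v_j\in K$ bounds the trace of the truncated form, and the Lewis overestimates bound the effect of the truncation.

\begin{lemma}\label{lem:trace}
Suppose that $V^\top G^{-1}V$ has $k-1$ eigenvalues that are at least $\lambda>0$. Then for every $\tau>0$,
\[
 k-1\le\sum_{i=1}^mc_i\Big(\frac Z\lambda\min\{w_i,\tau\}+\Big(1-\frac\tau{w_i}\Big)_+\Big).
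\]
\end{lemma}
\begin{proof}
Let $\tilde w_i:=\min\{w_i,\tau\}$ and $\tilde G:=\sum_ia_ia_i^\top/(c_i\tilde w_i)$. Each $v_j$ is a combination of the $a_i$ with coefficients in $[-1,1]$. So~\eqref{eq:ls} gives $v_j^\top\tilde G^{-1}v_j\le\sum_ic_i\tilde w_i$, and hence
\begin{equation}\label{eq:tr1}
 \tr[V^\top\tilde G^{-1}V]\le Z\sum_ic_i\tilde w_i .
\end{equation}
Since $\tilde G\succeq G$, the matrix $E:=I_d-G^{1/2}\tilde G^{-1}G^{1/2}$ satisfies $0\preceq E\preceq I_d$. Since $\tilde G\succeq M(c)/\tau$, we have $a_i^\top\tilde G^{-1}a_i\le\tau c_i^2$. Therefore
\begin{equation}\label{eq:tr2}
 \tr[E]=\tr[\tilde G^{-1}(\tilde G-G)]
 =\sum_i\frac{a_i^\top\tilde G^{-1}a_i}{c_i}\Big(\frac1{\tilde w_i}-\frac1{w_i}\Big)
 \le\sum_ic_i\Big(1-\frac\tau{w_i}\Big)_+ .
\end{equation}
Put $U:=G^{-1/2}V$. The matrices $UU^\top$ and $U^\top U=V^\top G^{-1}V$ have the same nonzero eigenvalues. Thus $UU^\top\succeq\lambda\Pi$ for an orthogonal projection $\Pi$ of rank $k-1$, and
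\[
 \tr[V^\top\tilde G^{-1}V]=\tr[(I_d-E)UU^\top]\ge\lambda\,\tr[(I_d-E)\Pi]\ge\lambda\,(k-1-\tr[E]).
\]
Combining this with \eqref{eq:tr1} and \eqref{eq:tr2} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direction}}

One scalar inequality remains.

\begin{lemma}\label{lem:scalar}
For $\alpha\in(0,1)$, $\varphi\in[0,1]$ and $r>0$,
\[
 (1-\alpha)\min\{r,1\}+\alpha\Big(1-\frac1r\Big)_+\le\varphi+\frac{(1-\varphi)^2r}{4\alpha}.
\]
\end{lemma}
\begin{proof}
For $r\ge1$ the claim reads $1-\varphi\le\frac\alpha r+\frac{(1-\varphi)^2r}{4\alpha}$, which is the AM-GM inequality. For $r\le1$ both sides are affine in $r$, and the inequality holds at $r=1$ and as $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direction}]
Condition~\eqref{eq:budget} forces $k\ge2$. Fix a $(k-1)$-dimensional subspace $W\subseteq\R^k$ orthogonal to $(g_j/\sqrt{\omega_j})_j$. Let $\lambda$ be the minimum of $u^\top V^\top G^{-1}Vu$ over unit vectors $u\in W$, and let $\Lambda:=\sum_ic_iw_i(1-\varphi_i)^2$. We show that $\lambda\le\Lambda$, for which we may assume $\lambda>0$.

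By the Courant-Fischer theorem, Lemma~\ref{lem:trace} applies. Choose $\tau:=\frac{(1-\alpha)\lambda}{\alpha Z}$ and write $r_i:=w_i/\tau$. Multiplying by $\alpha$ and using Lemma~\ref{lem:scalar}, we get
\begin{align*}
 \alpha(k-1)&\le\sum_ic_i\Big((1-\alpha)\min\{r_i,1\}+\alpha\Big(1-\frac1{r_i}\Big)_+\Big)\\
 &\le\sum_ic_i\varphi_i+\frac\Lambda{4\alpha\tau}
 =\sum_ic_i\varphi_i+\frac Z{4(1-\alpha)}\cdot\frac\Lambda\lambda .
\end{align*}
On the other hand, \eqref{eq:budget} says that $\alpha(k-1)\ge\sum_ic_i\varphi_i+\frac Z{4(1-\alpha)}$. Hence $\lambda\le\Lambda$.

Diagonalizing the form $V^\top G^{-1}V-\Lambda I_k$ on $W$ by symmetric Gaussian elimination yields a unit vector $u\in W$ with $u^\top V^\top G^{-1}Vu\le\Lambda$. Take $\delta_j:=u_j/\sqrt{\omega_j}$, and let $\eta$ be the minimizer in~\eqref{eq:ls} for $z=Vu$ and the weights $c_iw_i$.
\end{proof}

\section{The vector balancing constant $\vb(K,K)$}

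We now build a potential around the two sides of~\eqref{eq:budget}. The right side will determine how progress is measured, and the left side will be controlled by the barrier.

\subsection{Measuring progress}\label{sec:progress}

The usual measure of the remaining work is $\sum_j(1-x_j^2)$. We replace $1-x^2$ by a function whose value equals the contribution of the coordinate to~\eqref{eq:budget}. Let $J(r):=\int_0^re^{u^2}du$. For parameters $\alpha\in(0,1)$ and $s\in(0,1]$ define
\begin{equation}\label{eq:param}
 h:=\alpha(1-e^{-s^2}),\quad
 \mu:=\frac{e^{2s^2}}{4\alpha^2(1-\alpha)J(s)^2},\quad
 \sigma^2:=\mu h=\frac{e^{s^2}(e^{s^2}-1)}{4\alpha(1-\alpha)J(s)^2}.
\end{equation}

\begin{lemma}\label{lem:H}
There is a smooth function $H:[-1,1]\to[0,h]$ with $H(\pm1)=0$ and $H(x)\ge h(1-|x|)$ such that $\omega(x):=-\frac\mu2H''(x)$ satisfies
\[
 \omega(x)\ge1\qquad\text{and}\qquad H(x)=\alpha-\frac1{4(1-\alpha)\omega(x)} .
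\]
Moreover, $|H'''|$ is bounded by a universal constant.
\end{lemma}
\begin{proof}
Write $x=J(r)/J(s)$ with $r\in[-s,s]$, and set $H(x):=\alpha(1-e^{r^2-s^2})$. Since $dr/dx=J(s)e^{-r^2}$, we have
\[
 H'=-2\alpha e^{-s^2}J(s)\,r,\quad H''=-2\alpha e^{-s^2}J(s)^2e^{-r^2},\quad H'''=4\alpha e^{-s^2}J(s)^3re^{-2r^2}.
\]
Thus $(\alpha-H)\,\omega=\mu\alpha^2e^{-2s^2}J(s)^2=\frac1{4(1-\alpha)}$. This is the stated identity, and it gives $\omega\ge\frac1{4\alpha(1-\alpha)}\ge1$. The bound $H(x)\ge h(1-|x|)$ follows from concavity and $H(0)=h$.
\end{proof}

\subsection{Full colorings from barrier profiles}

\begin{definition}\label{def:profile}
A convex, decreasing $C^1$ function $f:(0,\infty)\to(0,\infty)$ is a \emph{barrier profile} if for some $\xi_0>0$ and $q\ge2$ the following holds:
\begin{enumerate}
\item[(i)] On $(0,\xi_0]$ one has $f(\xi)=(\xi_0/\xi)^q$.
\item[(ii)] The restriction of $f$ to $[\xi_0,\infty)$ has three bounded continuous derivatives and satisfies $(1-f)^2f''+\xi f'+2f\le0$.
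\end{enumerate}
\end{definition}

We let $f''(\xi_0)$ denote the right derivative. For every $\xi>0$, a barrier profile satisfies
\begin{equation}\label{eq:ode}
 D(\xi):=-\xi f'(\xi)-2f(\xi)\ \ge\ (1-f(\xi))_+^2\,f''(\xi)\ \ge\ 0 .
\end{equation}

\begin{theorem}\label{thm:walk}
Fix a barrier profile $f$ and $\alpha\in(0,1)$. Let $s\in(0,1]$ and let $h,\sigma$ be as in~\eqref{eq:param}. Suppose that $y>0$, $\gamma\in(0,1)$ and the positive integers $n,d$ satisfy
\begin{equation}\label{eq:start}
 2d\,f(y)\le(1-\gamma)\,hn .
\end{equation}
Then for every zonotope $K\subseteq\R^d$ with $m$ segments, all $v_1,\dots,v_n\in K$ and every $x^0\in[-1,1]^n$, there is an $x^*\in\{-1,1\}^n$ with
\[
 \Big\|\sum_{j=1}^n(x_j^*-x_j^0)v_j\Big\|_K\le\sigma y\sqrt n+\frac\alpha h+\frac12 .
\]
It can be found deterministically in time polynomial in $n,m,d,y,1/s$ and $1/\gamma$.
\end{theorem}

\begin{proof}
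Passing to the span of $K$ preserves~\eqref{eq:start}, so assume that $K=\sum_i[-a_i,a_i]$ is full-dimensional. Take $c$ from Lemma~\ref{lem:lewis} and $H$ from Lemma~\ref{lem:H}, and set
\[
 B:=\sigma y\sqrt n,\qquad\rho(x):=\sum_{j=1}^nH(x_j)-\alpha\ \le\ hn\ \le\ n .
\]
The notation $O^*(\cdot)$ hides factors polynomial in $n,m,y,1/s,1/\gamma$. For instance $1/h$, $\mu$, $1/\mu$ and $B$ are all $O^*(1)$. We use an accuracy $\eps>0$ which is the inverse of a sufficiently large polynomial in these parameters. The hidden factors never depend on $\eps$.

\medskip\noindent\emph{The potential.}
A \emph{state} is a pair $(x,\theta)\in[-1,1]^n\times(-B,B)^m$ with $\rho(x)>0$ and $\sum_i\theta_ia_i=\sum_j(x_j-x_j^0)v_j$. Its potential is $\Phi(\theta,\rho(x))$, where
\[
 \Phi(\theta,\rho):=\frac1\rho\sum_{i=1}^mc_i\big(f(\xi_i^+)+f(\xi_i^-)\big),\qquad\xi_i^\pm:=\frac{B\pm\theta_i}{\sqrt{\mu\rho}} .
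\]
By differentiation and~\eqref{eq:ode},
\begin{equation}\label{eq:drho}
 \frac{\partial\Phi}{\partial\rho}=\frac1{2\rho^2}\sum_{i=1}^mc_i\big(D(\xi_i^+)+D(\xi_i^-)\big)\ge0 .
\end{equation}

\noindent{\bf Claim.} \emph{Given a state $(x,\theta)$ with $\rho(x)\ge h/2$ and potential at most $1$, one can compute a state $(x',\theta')$ and a number $t\in(0,\eps^2]$ such that:
\begin{enumerate}
\item[(a)] the coordinates of $x$ in $\{-1,1\}$ are unchanged, and if $t<\eps^2$, then $x'$ has an additional such coordinate;
\item[(b)] $\rho(x')\le\rho(x)-t^2/(2\mu)$;
\item[(c)] the potential increases by at most $O^*(\eps t^2)$.
\end{enumerate}}

\noindent{\bf Proof of Claim.}
Write $\rho=\rho(x)$. The bound on the potential gives $f(\xi_i^\pm)\le\rho/c_i\le8mn/\gamma$. By Definition~\ref{def:profile}(i) and $\rho\ge h/2$, it follows that
\[
 \xi_{\min}:=\xi_0\sqrt{\gamma/(8mn)}\ \le\ \xi_i^\pm\ \le\ 3y\sqrt n=:\xi_{\max}.
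\]
On $[\xi_{\min}/2,2\xi_{\max}]$, the function $f$ and its first three piecewise derivatives are bounded in absolute value by some $P=O^*(1)$ with $P\ge1$. For small $\eps$, all arguments below lie in this interval.

The function $f''$ may jump at $\xi_0$ and may be very small. We therefore replace it by
\[
 \psi(\xi):=\max\{f''(\xi-\eps),f''(\xi+\eps)\}+2P\eps .
\]
Then $\eps\le\psi(\xi)\le O^*(1)$, and $f''\le\psi(\xi)$ almost everywhere on $[\xi-\eps,\xi+\eps]$. Furthermore,
\begin{equation}\label{eq:psi}
 (1-f(\xi))_+^2\,\psi(\xi)\le D(\xi)+O^*(\eps).
\end{equation}
Indeed, if $|\xi-\xi_0|>\eps$, then $\psi(\xi)=f''(\xi)+O^*(\eps)$ and \eqref{eq:ode} applies. Otherwise $(1-f(\xi))_+\le P\eps$, while $D(\xi)\ge0$.

Let $S:=\{j:|x_j|<1\}$. For $j\in S$ and $1\le i\le m$ put
\begin{gather*}
 \omega_j:=\omega(x_j),\qquad g_j:=H'(x_j),\\
 \varphi_i:=\min\{1,f(\xi_i^+)+f(\xi_i^-)\},\qquad w_i:=\psi(\xi_i^+)+\psi(\xi_i^-).
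\end{gather*}
Since the potential is at most $1$ and $H(\pm1)=0$, we have
\[
 \alpha+\sum_ic_i\varphi_i\le\alpha+\rho=\sum_{j\in S}H(x_j).
\]
By Lemma~\ref{lem:H}, this is condition~\eqref{eq:budget} for the vectors $(v_j)_{j\in S}$. Let $\delta,\eta$ be given by Theorem~\ref{thm:direction}, with $\delta$ extended by zeros outside $S$. As $1-\varphi_i\le(1-f(\xi_i^\pm))_+$ for both signs, \eqref{eq:psi} yields
\begin{equation}\label{eq:curv}
 \sum_ic_iw_i\eta_i^2\le\Delta+O^*(\eps),\qquad\text{where }\Delta:=\sum_ic_i\big(D(\xi_i^+)+D(\xi_i^-)\big)=O^*(1).
\end{equation}
In particular $\|\eta\|_\infty=O^*(\eps^{-1/2})$. Also $\|\delta\|_2\le1$, because $\omega_j\ge1$.

Negating $(\delta,\eta)$ if necessary, we may assume $\langle\nabla_\theta\Phi,\eta\rangle\le0$. Let $t\le\eps^2$ be maximal with $x':=x+t\delta\in[-1,1]^n$, and put $\theta':=\theta+t\eta$. Then $t>0$, property (a) holds, and the linear relation between $x$ and $\theta$ is preserved. From $\langle g,\delta\rangle=0$ and $\sum_j\omega_j\delta_j^2=1$, Taylor's theorem gives
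\[
 \rho':=\rho(x')=\rho-t^2/\mu+O(t^3).
\]
For small $\eps$ this implies (b), as well as $\rho'\ge h/4$.

To prove (c), first change $\theta$ with $\rho$ fixed. Each $\xi_i^\pm$ moves by $t|\eta_i|/\sqrt{\mu\rho}=O^*(\eps^{3/2})$, which is at most $\eps$. These numbers thus remain positive, so $(x',\theta')$ is a state. By Taylor's formula with integral remainder and our choice of sign,
\[
 \Phi(\theta',\rho)-\Phi(\theta,\rho)\le\frac{t^2}{2\mu\rho^2}\sum_ic_iw_i\eta_i^2 .
\]
Next change $\rho$ to $\rho'$. The arguments $\xi_i^\pm$ stay within $O^*(\eps)$ of their original values, and $D$ is $O^*(1)$-Lipschitz on our interval. Hence the derivative~\eqref{eq:drho} equals $\Delta/(2\rho^2)+O^*(\eps)$ throughout, and
\[
 \Phi(\theta',\rho')-\Phi(\theta',\rho)=-\frac{t^2}{2\mu\rho^2}\,\Delta+O^*(\eps t^2).
\]
Adding the last two displays and using~\eqref{eq:curv} proves (c), and with it the claim.

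\medskip\noindent\emph{The walk.}
Start with $x=x^0$ and $\theta=0$. If $\rho(x^0)<h/2$, go directly to the rounding step below. Otherwise this is a state. By~\eqref{eq:drho} and~\eqref{eq:start} its potential is at most
\[
 \Phi(0,hn)=\frac{2f(y)}{hn}\sum_ic_i\le(1-\gamma)(1+\gamma/2)\le1-\gamma/2 .
\]
Apply the claim repeatedly as long as $\rho(x)\ge h/2$. By (b), the squares $t^2$ sum to at most $2\mu n$ over any initial sequence of steps. By (c), the total increase of the potential is then $O^*(\eps)$, which is at most $\gamma/2$ for our choice of $\eps$. By induction the potential never exceeds $1$, so the claim remains applicable. By (a), the walk stops after at most $n+2\mu n/\eps^4$ steps.

\medskip\noindent\emph{Rounding.}
Now $\rho(x)<h/2$ and $\|\theta\|_\infty<B$. Let $x_j^*$ be a sign nearest to $x_j$. Lemma~\ref{lem:H} gives
\[
 \Big\|\sum_j(x_j^*-x_j^0)v_j\Big\|_K\le\|\theta\|_\infty+\sum_j(1-|x_j|)\le B+\frac{\rho(x)+\alpha}h\le B+\frac\alpha h+\frac12 .\qedhere
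\]
\end{proof}

\subsection{Proof of the main Theorem}

It remains to choose a profile that decays quickly. We specify it through its inverse. The function
\[
 Y(z):=\frac17\Big(\frac{10}3-16\ln z+5z+z^2\Big)
\]
is a decreasing bijection from $(0,1]$ onto $[4/3,\infty)$.

\begin{lemma}\label{lem:profile}
Let $\xi_0:=\sqrt{4/3}$. Define $f(\xi):=(\xi_0/\xi)^{56/27}$ for $\xi\le\xi_0$ and $f(\xi):=Y^{-1}(\xi^2)$ for $\xi\ge\xi_0$. Then $f$ is a barrier profile.
\end{lemma}

The verification reduces to two polynomial identities and is carried out in Appendix~\ref{app:profile}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:reduce}, keep the signs of the integral coordinates, and add zero vectors if fewer than $d$ coordinates are fractional. In this way we may assume $n=d$. We use Theorem~\ref{thm:walk} with the profile of Lemma~\ref{lem:profile} and
\[
 \alpha=\frac47,\qquad s=\frac35,\qquad y^2=6.14,\qquad\gamma=\frac1{2000}.
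\]
We have $1.4333<e^{s^2}<43/30$, and so $h>0.17274$. Since $\ln(0.0863)>-2.45$,
\[
 Y(0.0863)<\frac17\Big(\frac{10}3+39.2+0.4315+0.0075\Big)<6.14 .
\]
Hence $2f(y)<0.1726<(1-\gamma)h$, which is~\eqref{eq:start}.

Next, $J(s)\ge s+\frac{s^3}3+\frac{s^5}{10}+\frac{s^7}{42}>0.680442$, so that $J(s)^2>0.463$. As $4\alpha(1-\alpha)=48/49$, we get
\[
 \sigma^2<\frac{43}{30}\cdot\frac{13}{30}\cdot\frac{49}{48}\cdot\frac1{0.463}<1.3695,
 \qquad\text{and thus}\qquad\sigma^2y^2<8.41=2.9^2 .
\]
Finally $\alpha/h+1/2<3.31+0.5<4$. This proves the second statement of the theorem, and $x^0=0$ gives the first.
\end{proof}

\section{The vector balancing constant $\vb_n(K,K)$}

When $d/n$ is large, what matters is the tail of the profile. We therefore switch to a profile whose tail solves the linear equation $f''+\xi f'+2f=0$.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $\kappa:=e^{3/2}/\sqrt3$. Define $f(\xi):=3/\xi^2$ for $\xi\le\sqrt3$ and $f(\xi):=\kappa\xi e^{-\xi^2/2}$ for $\xi\ge\sqrt3$. At $\sqrt3$ both pieces have value $1$ and derivative $-2/\sqrt3$. The second piece is decreasing and satisfies $f''=(\xi^2-3)f\ge0$ and $f''+\xi f'+2f=0$. Since $(1-f)^2\le1$ there, $f$ is a barrier profile.

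Choose $\alpha=1/2$ and $y^2=T-2$, and define $s\in(0,1]$ by $e^{s^2}=T/y^2$. Then $h=1/T$. Comparing derivatives shows that $J(r)\ge\sqrt{e^{r^2}-1}$ for $r\ge0$. Hence $\sigma^2\le e^{s^2}$, that is, $\sigma^2y^2\le T$. Using $y^2\le11(1+L)$ and $T\le13(1+L)$, we obtain
\[
 \frac{2d\,f(y)}{hn}=2\kappa\,yT\,e^{L-y^2/2}=\frac{2\kappa\,yT}{e^{11/2}(1+L)^{3/2}}\le\frac{26\sqrt{11/3}}{e^4}<0.92 .
\]
So Theorem~\ref{thm:walk} applies with $\gamma=0.08$ and $x^0=0$. It gives the bound $\sqrt{Tn}+(T+1)/2\le\sqrt{Tn}+T$. If $L\to\infty$ and $L=o(n)$, this is $(1+o(1))\sqrt{2nL}$.

The matching lower bound is the usual first moment argument for the cube. Let $v_1,\dots,v_n\in\{-1,1\}^d$ be independent and uniform. Fix $\beta\in(0,1)$ and put $u:=\sqrt{2\beta L}$, so that $u\to\infty$ and $u=o(\sqrt n)$. By the moderate deviation principle~\cite[Theorem 3.7.1]{DZ98}, a sum of $n$ independent uniform signs exceeds $u\sqrt n$ in absolute value with probability $p=e^{-(1+o(1))u^2/2}$. Thus $pd=ne^{(1-\beta+o(1))L}$, which is eventually at least $n$. The expected number of $x\in\{-1,1\}^n$ with $\|\sum_jx_jv_j\|_\infty\le u\sqrt n$ is then $2^n(1-p)^d\le(2/e)^n<1$. Hence $\vb_n(B_\infty^d,B_\infty^d)\ge\sqrt{2\beta nL}$ eventually, and $\beta<1$ was arbitrary.
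\end{proof}

\section{Open problems}\label{sec:open}

Let $z_d$ be the supremum of $\vb(K,K)/\sqrt d$ over all zonotopes $K\subseteq\R^d$. A lower bound comes from the zonotope $K:=2^{-d}\sum_{a\in\{-1,1\}^d}[-a,a]$, which is familiar from the approximation of the cross-polytope by zonoids~\cite{Sch01}. It contains each unit vector $e_j=2^{-d}\sum_aa_j\,a$. For $x\in\{-1,1\}^d$ the central limit theorem gives
\[
 \max_{v\in K}\langle x,v\rangle=2^{-d}\sum_a|\langle x,a\rangle|=(1+o(1))\sqrt{2d/\pi}.
\]
Since $\langle x,x\rangle=d$, every signed sum of the $e_j$ has $K$-norm at least $(1-o(1))\sqrt{\pi d/2}$. Together with Theorem~\ref{thm:main}, this shows
\[
 \sqrt{\pi/2}\le\liminf_{d\to\infty}z_d\le\limsup_{d\to\infty}z_d\le2.9 .
\]

\begin{question}
Does $z_d$ converge, and if so, to which value?
\end{question}

The proof of Theorem~\ref{thm:few} shows that the cube is asymptotically the hardest zonotope when $d/n\to\infty$ and $\ln(d/n)=o(n)$. We do not know whether this persists for arbitrarily many vectors.

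\begin{question}
Is $z_d\sqrt d=(1+o(1))\,\vb(B_\infty^d,B_\infty^d)$?
\end{question}

\begin{thebibliography}{HRR22}\small

\bibitem[AS26]{AS26} E.~Akbas and S.~Sra. A proof of the Matrix Spencer conjecture. arXiv:2608.28816, 2026.

\bibitem[Ban10]{Ban10} N.~Bansal. Constructive algorithms for discrepancy minimization. In \emph{FOCS}, 2010.

\bibitem[BK26]{BK26} N.~Bansal and Y.~Kook. A simpler proof of the Matrix Spencer Theorem. arXiv:2609.16100, 2026.

\bibitem[BLV22]{BLV22} N.~Bansal, A.~Laddha and S.~Vempala. A unified approach to discrepancy minimization. In \emph{APPROX/RANDOM}, 2022.

\bibitem[BSS12]{BSS12} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem[CP15]{CP15} M.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem[DZ98]{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

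\bibitem[GFL26]{GFL26} S.~Guo, E.~X.~Fang and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem[HRR22]{HRR22} L.~Heck, V.~Reis and T.~Rothvoss. The vector balancing constant for zonotopes. arXiv preprint, October 2022.

\bibitem[JLS22]{JLS22} A.~Jambulapati, Y.~P.~Liu and A.~Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In \emph{STOC}, 2022.

\bibitem[Lew78]{Lew78} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.

\bibitem[LM12]{LM12} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. In \emph{FOCS}, 2012.

\bibitem[LRR17]{LRR17} A.~Levy, H.~Ramadas and T.~Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In \emph{IPCO}, 2017.

\bibitem[LS19]{LS19} Y.~T.~Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.

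\bibitem[LSV86]{LSV86} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 1986.

\bibitem[PV23]{PV23} L.~Pesenti and A.~Vladu. Discrepancy minimization via regularization. In \emph{SODA}, 2023. Revised version at arXiv:2211.05509.

\bibitem[Rei26]{Rei26} V.~Reis. Optimal vector balancing for zonotopes. arXiv:2605.23866, 2026.

\bibitem[RR26]{RR26} V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

\bibitem[RS26]{RS26} V.~Reis and Z.~Song. Three standard deviations suffice while one does not. arXiv:2609.34471, 2026.

\bibitem[Sch01]{Sch01} R.~Schneider. On the Busemann area in Minkowski spaces. \emph{Beitr\"age Algebra Geom.}, 42, 2001.

\bibitem[Spe85]{Spe85} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289:679--706, 1985.

\end{thebibliography}

\appendix

\section{Lewis overestimates}\label{app:lewis}

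We run the fixed point iteration of~\cite{CP15} with a floor on the weights.

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
Let $b:=\gamma/(8m)$, and define a map $\Gamma$ on $\R^m_{>0}$ by
\[
 \Gamma(c)_i:=\max\big\{b,\ (a_i^\top M(c)^{-1}a_i)^{1/2}\big\}.
\]
This map preserves the coordinatewise order, and $\Gamma(rc)\le\sqrt r\,\Gamma(c)$ for $r\ge1$. Start with $c^{(0)}:=(1,\dots,1)$ and put $c^{(\ell+1)}:=\Gamma(c^{(\ell)})$. Since $a_ia_i^\top\preceq M(c^{(0)})$, we have $c^{(1)}\in[b,1]^m$. By induction,
\[
 c^{(\ell+1)}\le c^{(\ell)}\le r_\ell\,c^{(\ell+1)},\qquad\text{where }r_\ell:=b^{-2^{-\ell}} .
\]
After $O(\log(2m/\gamma))$ iterations, $r:=r_\ell$ satisfies $r^2\le1+\gamma/4$. We return $c:=c^{(\ell)}$.

The inequality $\Gamma(c)\le c$ says that the $c_i$ are Lewis overestimates and are at least $b$. The inequality $c\le r\,\Gamma(c)$ says that for each $i$, either $c_i\le rb$ or $c_i\le r^2a_i^\top M(c)^{-1}a_i/c_i$. As $\sum_ia_i^\top M(c)^{-1}a_i/c_i=\tr[I_d]=d$, we conclude that
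\[
 \sum_ic_i\le r^2(d+mb)\le(1+\gamma/4)(1+\gamma/8)\,d\le(1+\gamma/2)\,d .\qedhere
\]
\end{proof}

\section{The barrier profile}\label{app:profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
For $\xi\ge\xi_0$ write $z=f(\xi)\in(0,1]$, so that $\xi^2=Y(z)$. Set
\[
 p:=-zY'(z)=\frac{16-5z-2z^2}7\in\Big[\frac97,\frac{16}7\Big],\qquad
 \tilde p:=p-z\frac{dp}{dz}=\frac{16+2z^2}7 .
\]
Implicit differentiation gives
\[
 f'=-\frac{2\xi z}p,\qquad f''=\frac{2z}{p^3}\,(2Y\tilde p-p^2),\qquad-\xi f'-2f=\frac{2z}p\,(Y-p).
\]
At $\xi_0$ we have $z=1$ and $-\xi_0f'=2\cdot\frac43\cdot\frac79=\frac{56}{27}$, so the two pieces of $f$ join to a $C^1$ function. We have $f''>0$ because $2Y\ge\frac83>p$ and $\tilde p\ge p$. Finally, $z\le e^{-(7\xi^2-10)/16}$, and each derivative of $f$ is bounded in absolute value by $z$ times a polynomial in $\xi$. So the derivatives are bounded on $[\xi_0,\infty)$.

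It remains to prove the differential inequality in Definition~\ref{def:profile}(ii). By the formulas above, it amounts to the nonnegativity of
\begin{equation}\label{eq:goal}
 343\Big(p^2(Y-p)-(1-z)^2(2Y\tilde p-p^2)\Big)=\Big(\frac{10}3-16\ln z\Big)Q(z)-R(z),
\end{equation}
where
\begin{align*}
 Q(z)&:=32+288z-291z^2+76z^3-24z^4,\\
 R(z)&:=2304+704z-5567z^2+2436z^3+478z^4-100z^5-12z^6 .
\end{align*}
On $[0,1]$ we have $Q>0$, since $32+288z-291z^2\ge29$ and $76z^3\ge24z^4$. We may therefore replace $-\ln z$ by a lower bound. We use
\begin{equation}\label{eq:log}
 \ln u\le\frac{(u-1)(u+5)}{4u+2}\qquad\text{for all }u>0 .
\end{equation}
This holds because the right side minus the left side vanishes at $u=1$ and has derivative $\frac{(u-1)^3}{u(2u+1)^2}$.

\medskip\noindent{\bf Case $\frac14\le z\le1$.}
Taking $u=2z$ in~\eqref{eq:log} and using $\frac{10}3+16\ln2>\frac{173}{12}$, we get
\[
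 \frac{10}3-16\ln z\ge\frac{653-76z-384z^2}{12+48z}.
\]
Expanding gives
\begin{align*}
 &(653-76z-384z^2)\,Q(z)-(12+48z)\,R(z)\\
 &\quad=-6752+66592z-191187z^2+199136z^3-32368z^4\\
 &\qquad\qquad-49104z^5+14160z^6+576z^7\\
 &\quad=(5-8z)^2q_1(z)+(23-113z+187z^2)+57z^3+24z^4+15z^5+32z^6,
\end{align*}
where $q_1(z):=-271+1801z-1198z^2-481z^3+232z^4+9z^5$. On $[0,1]$ one has $q_1''=-2396-2886z+2784z^2+180z^3<0$. As $q_1(1/4)>97$ and $q_1(1)=92$, the polynomial $q_1$ is positive on $[1/4,1]$. The quadratic $23-113z+187z^2$ has negative discriminant. So \eqref{eq:goal} is positive in this case.

\medskip\noindent{\bf Case $0<z\le\frac14$.}
Taking $u=10z$ in~\eqref{eq:log} and using $\frac{10}3+16\ln10>\frac{241}6$, we get
\[
 \frac{10}3-16\ln z\ge\frac{481+2900z-4800z^2}{6+120z}.
\]
Expanding gives
\begin{align*}
 &(481+2900z-4800z^2)\,Q(z)-(6+120z)\,R(z)\\
 &\quad=1568-49376z+490551z^2-1536320z^3+1310468z^4\\
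 &\qquad\qquad-491160z^5+127272z^6+1440z^7\\
 &\quad=(3-40z)^2q_2(z)+(2-29z+2883z^2)\\
 &\qquad\qquad+523z^3+1588z^4+40z^5+127272z^6+1440z^7,
\end{align*}
where $q_2(z):=174-843z+772z^2-307z^3$. This cubic is decreasing on $[0,1/4]$ and $q_2(1/4)>6$. The quadratic $2-29z+2883z^2$ has negative discriminant. So \eqref{eq:goal} is positive in this case too.
\end{proof}

\end{document}
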